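# Worst-Case Limits of Learning Heavy-Tailed Graphs with Unit Degrees

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphs of financial assets can be learned by maximizing a Student-$t$ likelihood over Laplacian matrices with unit node degrees. This program is non-convex, and existing algorithms come with guarantees of stationarity only. We determine how much more can be guaranteed in the worst case. Let there be $p$ nodes and $\nu=p^{\alpha+o(1)}$ degrees of freedom, let the data have bounded fourth moments, and measure the error additively in the objective.

For $\alpha<1$, which includes every fixed $\nu$, the complete graph has error at most $(1-\alpha+o(1))\,p\log p$, although it ignores the data. We prove that improving the leading constant is NP-hard, even for data with entries $\pm1$. The same threshold holds for graphs with $k=o(p)$ components.

For $1\le\alpha<2$ and connected graphs, a rescaled Gaussian estimator has error at most $p^{2-\alpha+o(1)}$, and improving the exponent is NP-hard. In this range we also reach inverse-polynomial accuracy by solving $\exp(p^{2-\alpha+o(1)})$ convex programs, and this exponent is optimal under the Exponential Time Hypothesis. Hence, unless P $=$ NP, the connected program becomes tractable only at $\nu=p^{2-o(1)}$.

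## 1 Introduction

Learning a graph Laplacian from observed signals is a standard way to uncover dependencies and clusters among many variables (Egilmez et al., 2017; Kumar et al., 2020). Financial returns are heavy-tailed, so Cardoso et al. (2020) replaced the usual Gaussian likelihood by a Student-$t$ likelihood. They also fixed the node degrees to rule out isolated nodes. Their algorithms $\mathsf{tGL}$ and $\mathsf{ktGL}$ perform well on market data, and their convergence theorems assert that limit points are stationary.

A stationary point may be far from optimal. Can these algorithms, or any other efficient method, be guaranteed to come close to the maximum likelihood?

Two facts suggest a positive answer. With a Gaussian likelihood, the connected program is convex. Without the graph constraints, the Student-$t$ likelihood has a unique stationary point under mild conditions (Kent and Tyler, 1991). We show that the combination is nevertheless hard to approximate. Table 1 summarizes the results.

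**Table 1.** Connected graphs with unit degrees, under the moment condition (3). Unless P $=$ NP, the constant in the first row and the exponent in the second cannot be lowered.

| Degrees of freedom | Additive error in polynomial time | Attained by |
|---|---|---|
| $\nu=p^{\alpha+o(1)}$, $0\le\alpha<1$ | $(1-\alpha+o(1))\,p\log p$ | complete graph |
| $\nu=p^{\alpha+o(1)}$, $1\le\alpha<2$ | $p^{2-\alpha+o(1)}$ | rescaled Gaussian estimator |
| $\nu=\Omega(p^2)$ | any inverse polynomial | Algorithm 1 |

Our contributions, all for unit degrees, are as follows.

1. For $\alpha<1$ and $k=o(p)$ components, it is NP-hard to beat the leading constant in the worst-case error of a graph chosen without looking at the data (Theorem 7). For $k=1$ we also construct local minimizers that essentially attain this error. The construction needs no complexity assumption (Proposition 8).
2. For connected graphs, hardness persists up to $\nu=p^{2-\epsilon}$. This is far beyond the point $\nu\approx p$ at which the loss becomes nearly linear on normalized data. For $1\le\alpha<2$, the Gaussian estimator has the optimal error exponent unless P $=$ NP (Theorem 10(a)).
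3. For $1\le\alpha<2$, we give a global algorithm for connected graphs whose running-time exponent is optimal under the Exponential Time Hypothesis (Theorems 5 and 10(b)).

These are worst-case statements about the optimization problem. Our hard instances have polynomially many observations and are not samples from a Student-$t$ model.

### 1.1 Notation

The data matrix $X\in\mathbb{R}^{n\times p}$ has rational entries and rows $x_1,\dots,x_n$. We put $S=X^\top X/n$ and $J=\mathbf 1\mathbf 1^\top/p$. The product of the nonzero eigenvalues of $L$ is $\det^*L$. Logarithms are natural.

A *sign matrix* has entries $\pm1$ and zero column sums, so its columns are standardized. A *clique* on $j\ge2$ nodes has all weights equal to $1/(j-1)$, and its nonzero Laplacian eigenvalues equal $j/(j-1)$. The Laplacian of the clique on all $p$ nodes is $L_0$.

## 2 Background and Related Works

The Laplacian matrices with unit degrees form the polytope

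$$
\mathcal C=\{I-W:\ W=W^\top,\ W_{ij}\ge0,\ W_{ii}=0,\ W\mathbf 1=\mathbf 1\}.
$$

Every $L\in\mathcal C$ satisfies $0\preceq L\preceq 2I$. Let $\mathcal C_k$ be the subset of rank $p-k$, which consists of the graphs with $k$ components. For $\nu>2$, we study the program

$$
\underset{L\in\mathcal C_k}{\mathsf{minimize}}\quad F(L)=\frac1n\sum_{i=1}^n\varphi(x_i^\top Lx_i)-\log{\det}^*L,
\qquad \varphi(t)=(p+\nu)\log\Big(1+\frac t\nu\Big). \tag{1}
$$

Its infimum is denoted by $\mathsf{OPT}_k$. For $k=1$ this is the $\mathsf{tGL}$ program of Cardoso et al. (2020), with the degree vector $\mathbf 1$ used in their experiments. For $k>1$ it is their $\mathsf{ktGL}$ program, whose spectral penalty vanishes on $\mathcal C_k$ once the auxiliary variable is optimized.

For $t\ge0$ we have

$$
0<\varphi'(t)\le c:=\frac{p+\nu}{\nu},\qquad 0<-\varphi''(t)\le\lambda:=\frac{p+\nu}{\nu^2}. \tag{2}
$$

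Our upper bounds assume that, for a constant $K\ge1$,

$$
\frac1n\sum_{i=1}^n\|x_i\|_2^4\le Kp^2. \tag{3}
$$

This holds for standardized columns of kurtosis at most $K$. All our hard instances satisfy it with $K=1$.

An algorithm has *error* $E$ if it returns $L\in\mathcal C_k$ with $F(L)\le\mathsf{OPT}_k+E$. A difference of values of $F$ is twice a log-likelihood ratio per observation. Since $F(L)$ can be evaluated accurately in polynomial time, hardness of distinguishing two values of $\mathsf{OPT}_k$ gives a lower bound on the error. Throughout, $\nu=\nu(p)$ is rational, $\nu(p)$ and $k(p)$ are computable in time polynomial in $p$, and $\nu=p^{\alpha+o(1)}$.

Program (1) and its extensions have been treated by the alternating direction method of multipliers (Cardoso et al., 2020, 2021; Javaheri et al., 2025). Other structured heavy-tailed estimators rely on expectation-maximization or majorization-minimization (Finegold and Drton, 2011; Sun et al., 2016). Hardness results for structure learning, such as those of Bogdanov et al. (2008), concern discrete Markov random fields and do not apply to (1). We know of no earlier hardness result or worst-case approximation guarantee for (1).

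We use the following two results. Their terms are recalled in Appendix A.

**(H1)** (Dinur et al., 2005, Lemmas 4.2 and 4.3 of the arXiv version.) For every $\delta>0$ there is an $r$ for which the following is NP-hard. Given a hypergraph with nonempty edges of size at most $r$ and a rational probability measure $\mu$ on its vertices, distinguish whether some vertex cover has measure at most $\delta$ or every vertex cover has measure at least $1-\delta$.

By starting from a smaller $\delta$ and rounding, we may assume that the values of $\mu$ have a common denominator of polynomial magnitude.

**(H2)** (The quasi-linear PCP theorem of Dinur, 2007, with the linear-size reductions of Papadimitriou and Yannakakis, 1991.) There are a constant $\gamma>0$ and a polynomial-time map from 3-CNF formulas with $N_0$ clauses to pairs $(\mathcal G,\gamma_0)$, where $\mathcal G$ is a multigraph on at most $N_0(\log N_0)^{O(1)}$ vertices. If the formula is satisfiable, then $\mathsf{mc}(\mathcal G)\ge\gamma_0$. Otherwise $\mathsf{mc}(\mathcal G)\le\gamma_0-\gamma$.

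Several other ingredients come from earlier work:

- Using a concave function to count nonzero terms is standard in hardness proofs for sparse optimization (e.g., Chen et al., 2017), and so is writing maximum cut as a concave minimization.
- Enumerating over a few directions of negative curvature follows Vavasis (1992).
- The small sample spaces of Lemma 2 are classical (Alon et al., 1986).
- Section 5.2 adapts the Reed–Solomon gadget of Karthik C. S. and Manurangsi (2019), which was designed for the closest pair problem and builds on the locally dense codes of Dumer et al. (2003).

## 3 Two Properties of the Objective

The objective is the sum of a concave data term and a log-determinant. The first lemma shows that the log-determinant is small on dense graphs, after a slight perturbation that connects them.

**Lemma 1.**

*(a) If $L\in\mathcal C_k$, then $-\log\det^*L\ge-k$.*

*(b) Let $L'\in\mathcal C$ have all edge weights at most $1/D$, and put $L=(1-\frac1p)L'+\frac1pL_0$. Then $L\in\mathcal C_1$, $L\preceq L'+\frac2pI$, and*

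$$
-\log{\det}^*L\le 2\,(p/D+1)\log p .
$$

*Proof.* (a) The $p-k$ nonzero eigenvalues sum to $p$. Hence $\log\det^*L\le(p-k)\log\frac p{p-k}\le k$.

(b) The first two claims are immediate. Let $\theta_j$ be the eigenvalues of $W=I-L$ on $\mathbf 1^\perp$. They satisfy $\theta_j\le1-1/p$ and $\sum_j\theta_j=-1$. Also,

$$
\sum_j\theta_j^2\le\|W\|_F^2\le p\max_{i,j}W_{ij}\le p/D+1 .
$$

For $\theta\le1-1/p$,

$$
-\log(1-\theta)=\theta+\theta^2\int_0^1\frac{t\,dt}{1-t\theta}\le\theta+\theta^2\int_0^1\frac{dt}{1-t(1-1/p)}\le\theta+2\theta^2\log p .
$$

Summing over $j$ proves the claim. ∎

The second lemma produces batches of observations on which $x^\top Lx$ concentrates, simultaneously for every feasible graph. The degree constraint is what makes the bound uniform.

**Lemma 2.** *Partition the nodes into $G$ blocks of size at most $M$. Give each block $b$ a list of $\ell$ vectors indexed by its nodes, where $\ell$ is a power of two. Assume that each list is invariant under negation and has entries in $[-A,A]$. Let $p'$ be the number of nodes in blocks whose lists are not identically zero.*

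*In polynomial time one can construct a batch of vectors in $\mathbb R^p$, whose length depends only on $G$ and $\ell$, with the following properties. For $x$ uniform in the batch, each restriction $x_b$ is uniform in the list of $b$. Moreover, for every $L=I-W\in\mathcal C$,*

$$
\mathbb E[x^\top Lx]=\sum_b\mathbb E\big[\|x_b\|_2^2-x_b^\top W_{bb}\,x_b\big],\qquad
\mathbb V[x^\top Lx]\le2A^4Mp'. \tag{4}
$$

*Proof.* See Appendix B.1.

## 4 Proposed Algorithms

In this section we assume (3) and write

$$
\Delta=\lambda Kp^2 .
$$

For $\alpha\ge1$ we have $\Delta=p^{2-\alpha+o(1)}$.

### 4.1 A graph that ignores the data

**Proposition 3.** *Any partition of the nodes into $k$ cliques has error at most $\varphi(2\sqrt K\,p)+k$. For $\alpha<1$, this bound is $(1-\alpha+o(1))\,p\log p$.*

*Proof.* Such a graph has $\det^*L\ge1$. By (3), the average of $x_i^\top Lx_i$ is at most $2\sqrt K\,p$. Jensen's inequality then gives $F(L)\le\varphi(2\sqrt K\,p)$. Lemma 1(a) gives $\mathsf{OPT}_k\ge-k$. ∎

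### 4.2 A graph that ignores the tails

**Proposition 4.** *The minimizer over $\mathcal C_1$ of the convex function $F_{\mathsf G}(L)=c\,\mathsf{tr}(SL)-\log\det^*L$ has error at most $2\Delta$.*

*Proof.* By (2), $ct-\lambda t^2/2\le\varphi(t)\le ct$. Since $x_i^\top Lx_i\le2\|x_i\|_2^2$, we obtain $F\le F_{\mathsf G}\le F+2\Delta$. ∎

### 4.3 A global algorithm for connected graphs

Define a positive semidefinite operator on symmetric matrices by

$$
\mathcal H(Y)=\frac\lambda n\sum_{i=1}^n(x_i^\top Yx_i)\,x_ix_i^\top .
$$

It bounds the negative curvature of the data term, and its trace is at most $\Delta$. Let $h_1,\dots,h_R$ be its eigenvalues exceeding $1/8$, with orthonormal eigenvectors $U_1,\dots,U_R$. Then $R\le8\Delta$. Put

$$
\mathcal BL=\big(\sqrt{h_j}\,\langle U_j,L\rangle\big)_{j\le R}.
$$

**Algorithm 1** (global Student-$t$ graph learning, with tolerance $\epsilon$).

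1. Compute $\mathcal B$. If $R=0$, minimize $F$ directly. Otherwise set $h=2\sqrt{\epsilon/R}$.
2. For each $u\in h\mathbb Z^R$ with $\|u\|_\infty\le2\sqrt\Delta+h/2$, minimize $F_u(L)=F(L)+\frac12\|\mathcal BL-u\|_2^2$ over $\mathcal C_1$, to accuracy $\epsilon/4$.
3. Return the solution with the smallest value of $F$.

**Theorem 5.** *Under (3), Algorithm 1 has error at most $\epsilon$. It solves at most $(2+6\Delta/\sqrt\epsilon)^{8\Delta}$ convex programs, each in polynomial time. For $\epsilon=p^{-O(1)}$, this number is at most $\exp(p^{2-\alpha+o(1)})$ if $1\le\alpha<2$, and it is polynomial if $\nu=\Omega(p^2)$. If $\nu\ge16Kp^2$, then $F$ is itself strongly convex on $\mathcal C_1$.*

*Proof.* See Appendix B.2, which also shows that the program in Proposition 4 is solvable in polynomial time.

## 5 Lower Bounds

### 5.1 Few degrees of freedom

For small $\nu$, an observation costs about $(1-\alpha)\,p\log p$ if $x^\top Lx$ is nearly of order $p$. It costs only $O(p)$ if $x^\top Lx$ is bounded. The data term therefore counts the observations that are not smooth on the graph. The degree constraint forces every node to attach somewhere, and we use this choice to encode a covering problem.

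Take a hypergraph with edges of size at most $r$, a measure $\mu$ as in (H1), and integers $Q\ge2$ and $g\ge1$.

- **Nodes.** Each hyperedge $e$ receives $g$ blocks. Each block consists of one *hub* and, for every $v\in e$, a *$v$-group* of $Q$ nodes. Blocks have size at most $M=rQ+1$.
- **Observations.** For a vertex $v$, give each block the list $\{\xi,-\xi\}$, where $\xi$ equals $-1$ on the $v$-group, if there is one, and $+1$ elsewhere. Lemma 2 produces a batch for $v$. Stack these batches with multiplicities proportional to $\mu(v)$.

The result is a sign matrix. Let $T_v(L)$ be the mean of $x^\top Lx$ over the batch of $v$.

**Lemma 6.** *Suppose there are at least $k$ blocks.*

*(a) For every vertex cover $C$ there is an $L\in\mathcal C_k$ with $T_v(L)\le2$ for all $v\notin C$, and*

$$
F(L)\le\mu(C)\,\varphi(2p)+\varphi(2)+\frac pQ\log p .
$$

*(b) Every $L\in\mathcal C_k$ satisfies $\sum_{v\in e}T_v(L)\ge g$ for every hyperedge $e$. Hence $C(L)=\{v:T_v(L)\ge g/r\}$ is a vertex cover. Moreover,*

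$$
F(L)\ge\mu(C(L))\Big(1-\frac{8r^2Mp}{g^2}\Big)\varphi\Big(\frac g{2r}\Big)-k .
$$

*Proof.* See Appendix B.3.

**Theorem 7.** *Let $0\le\alpha<1$, $1\le k=o(p)$, and $0<\epsilon<(1-\alpha)/2$. For sign matrices, it is NP-hard to distinguish*

$$
\mathsf{OPT}_k\le\epsilon\,p\log p\qquad\text{from}\qquad \mathsf{OPT}_k\ge(1-\alpha-\epsilon)\,p\log p .
$$

*Thus, unless P $=$ NP, no polynomial-time algorithm improves the leading constant of Proposition 3.*

*Proof.* See Appendix B.4.

A single hyperedge already shows that stationarity gives no better guarantee.

**Proposition 8.** *Let $0\le\alpha<1$ and $\epsilon>0$. For infinitely many $p$, there is a sign matrix for which $F$ has a local minimizer on $\mathcal C_1$ with error at least $(1-\alpha-\epsilon)\,p\log p$.*

*Proof.* See Appendix B.5.

### 5.2 Many degrees of freedom

For $\nu\gg p$, the nonlinear part of the data term has size $O(p^2/\nu)=o(p)$. Small cliques would contribute $\Omega(p)$ to the log-determinant and hide this part. We therefore need dense graphs that have the same Gaussian data term but very different values of $x^\top Lx$ on individual observations. Polynomials over a finite field provide them.

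Fix integers $\kappa,g\ge1$ and a field $\mathbb F$ whose size $m\ge\max(4,2\kappa)$ is a power of two. Choose $\omega\in\mathbb F\setminus\{0,1\}$. On the additive group $V=\{0,1,\omega,1+\omega\}$, define two characters:

| | $0$ | $1$ | $\omega$ | $1+\omega$ |
|---|---|---|---|---|
| $\chi_{+}$ | $1$ | $1$ | $-1$ | $-1$ |
| $\chi_{-}$ | $1$ | $-1$ | $1$ | $-1$ |

A block is a copy of the additive group

$$
\mathcal P=\{f\in\mathbb F[z]:\ \deg f\le\kappa,\ f(0)\in V\},\qquad M=|\mathcal P|=4m^\kappa .
$$

For $s=\pm1$, the list $\Lambda_s$ consists of $2m^2$ vectors indexed by $\mathcal P$. There is one vector for each choice of a sign $\pm$, a point $z\in\mathbb F$, and an additive character $\psi:\mathbb F\to\{\pm1\}$. Its entry at $f$ is

$$
\pm\,\psi(f(z))\ \text{ if }z\ne0,\qquad\qquad \pm\,\chi_s(f(0))\ \text{ if }z=0 .
$$

Now let $\mathcal G$ be a loopless multigraph on $N\ge2$ vertices, with its edges oriented arbitrarily.

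- **Nodes.** Each vertex of $\mathcal G$ receives $g$ blocks, that is, $P=gM$ nodes. Thus $p=NP$.
- **Observations.** For every edge $uv$ and every $s=\pm1$, take one batch from Lemma 2. The blocks of $u$ use the list $A\Lambda_s$, the blocks of $v$ use $A\Lambda_{-s}$, and all other blocks are *idle*.

We use two versions of this construction. In the *sign version*, $A=1$, and idle blocks use the vectors $\pm\mathbf 1$, each repeated $m^2$ times. The result is a sign matrix. In the *sparse version*, $A=\lfloor\sqrt{N/2}\rfloor$, and idle blocks are zero. In both versions every row satisfies $\|x_i\|_2^2\le p$.

Define

$$
T_0=2A^2P\Big(1-\frac\kappa m\Big),\qquad \eta=\frac{A^2P}m,\qquad
\Gamma=\varphi(T_0)-\frac{\varphi(T_0+2\eta)+\varphi(T_0-2\eta)}2 .
$$

**Lemma 9.** *In both versions, $\Gamma\ge2\eta^2/(p+\nu)$ and*

$$
-\lambda A^2Mp-1\ \le\ \mathsf{OPT}_1-\big(\varphi(T_0)-\Gamma\,\mathsf{mc}(\mathcal G)\big)\ \le\ 2c+2\big(2^{\kappa+2}\kappa!\,Ng+1\big)\log p .
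$$

*Proof.* See Appendix B.6.

**Theorem 10.** *Let $1\le\alpha<2$ and $0<\epsilon<2-\alpha$. Given $X$ and a rational $\tau$, consider the problem of distinguishing*

$$
\mathsf{OPT}_1\le\tau\qquad\text{from}\qquad\mathsf{OPT}_1\ge\tau+p^{2-\alpha-\epsilon}.
$$

*(a) This problem is NP-hard for sign matrices.*

*(b) Under the Exponential Time Hypothesis, it cannot be solved in time $\exp(p^{2-\alpha-\epsilon})$ times a polynomial in the input size, even for integer matrices with $\|x_i\|_2^2\le p$ for all $i$.*

*Proof.* See Appendix B.7.

Part (a) matches the exponent in Proposition 4, and part (b) matches the exponent in Theorem 5.

## 6 Conclusions

Unless P $=$ NP, the stationarity guarantees for Student-$t$ graph learning with unit degrees cannot be upgraded to polynomial-time guarantees of near-optimality on all standardized data. For fixed $\nu$, the complete graph already has the optimal worst-case error to leading order. For $\nu$ between $p$ and $p^{2-\epsilon}$, the rescaled Gaussian estimator has the optimal exponent. A better guarantee for efficient algorithms must therefore use properties of the data beyond standardization and bounded kurtosis.

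We have not determined the $p^{o(1)}$ factors in Theorem 10, and that theorem covers connected graphs only.

## Appendix A. Definitions

**Vertex cover.** A vertex cover of a hypergraph is a set of vertices that meets every hyperedge.

**Maximum cut.** For a multigraph $\mathcal G$ on $N$ vertices, $\mathsf{mc}(\mathcal G)$ is the maximum over $y\in\{\pm1\}^N$ of the fraction of edges $uv$ with $y_u\ne y_v$.

**Exponential Time Hypothesis.** We use its consequence that satisfiability of 3-CNF formulas with $N_0$ clauses cannot be decided in time $2^{o(N_0)}$ (Impagliazzo et al., 2001).

## Appendix B. Proofs

### B.1 Proof of Lemma 2

Let $q$ be the least power of two with $q\ge\max(G,\ell)$. Label the blocks by distinct elements of $\mathbb F_q$, and fix a map $\mathbb F_q\to\{1,\dots,\ell\}$ whose fibers have equal size.

Each of the $q^4$ polynomials of degree at most three defines one vector of the batch: its value at the label of a block selects an entry of that block's list. By interpolation, the restrictions to any four or fewer distinct blocks are independent and uniform. They also have mean zero.

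Write

$$
x^\top Lx=\sum_bY_b+\sum_{b<b'}Y_{bb'},\qquad Y_b=x_b^\top(I-W_{bb})x_b,\qquad Y_{bb'}=-2x_b^\top W_{bb'}x_{b'} .
$$

Each $Y_{bb'}$ has mean zero, which gives the first identity in (4).

Distinct terms are uncorrelated. Two terms $Y_b$ and $Y_{b'}$ are independent. In any other pair, some block occurs only once, and it occurs linearly, so the product has mean zero.

Let $|b|$ be the size of block $b$, and let $w_{bb'}$ be the sum of the entries of $W_{bb'}$. The degree constraint gives $\sum_{b'}w_{bb'}=|b|$. We have $|Y_{bb'}|\le2A^2w_{bb'}$. We also have

$$
0\le Y_b\le A^2(|b|+w_{bb}),
$$

so $\mathbb V[Y_b]\le A^4(|b|+w_{bb})^2/4$.

Only blocks with nonzero lists contribute to the variance. Summing over them,

$$
\mathbb V[x^\top Lx]\le A^4\sum_b\Big[\frac{(|b|+w_{bb})^2}4+2\sum_{b'\ne b}w_{bb'}^2\Big]
\le A^4\sum_b\Big[\frac{(|b|+w_{bb})^2}4+2(|b|-w_{bb})^2\Big].
$$

The last bracket is convex in $w_{bb}\in[0,|b|]$, with endpoint values $\frac94|b|^2$ and $|b|^2$. To obtain the constant $2$, we sharpen the bound using the second moments of the entries.

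Put $t_i=\mathbb E[x_i^2]/A^2\in[0,1]$, where $x_i$ now denotes an entry of $x$. For $i\in b$, let $o_i$ be the weight from $i$ to other blocks. Put $o=\sum_{i\in b}o_i=|b|-w_{bb}$, and let $t$ be the $o_i$-weighted mean of the $t_i$, with $t=0$ if $o=0$. Then

$$
Y_b=\sum_{i\in b}o_ix_i^2+\frac12\sum_{i,j\in b}W_{ij}(x_i-x_j)^2 .
$$

The first sum lies in $[0,A^2o]$ and has mean $A^2ot$, so its standard deviation is at most $A^2o\sqrt{t(1-t)}$. The second lies in $[0,2A^2w_{bb}]$, so its standard deviation is at most $A^2w_{bb}$. Hence

$$
\mathbb V[Y_b]\le2A^4\big(o^2(1-t)+w_{bb}^2\big).
$$

By the Cauchy–Schwarz inequality,

$$
\frac12\sum_{b'\ne b}\mathbb E[Y_{bb'}^2]\le2A^4\sum_{b'\ne b}w_{bb'}\sum_{i\in b,\,j\in b'}W_{ij}t_i\le2A^4o^2t .
$$

Block $b$ therefore contributes at most $2A^4(o^2+w_{bb}^2)\le2A^4|b|^2$. Summing over the blocks with nonzero lists gives $2A^4Mp'$. ∎

### B.2 Proof of Theorem 5

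On the convex set $\mathcal C_1$ we have $\det^*L=\det(L+J)$ and $0\prec L+J\preceq2I$. In a feasible direction $Y$, the second derivative of $-\log\det(L+J)$ is

$$
\mathsf{tr}\big((L+J)^{-1}Y(L+J)^{-1}Y\big)\ge\tfrac14\|Y\|_F^2 .
$$

By (2), the second derivative of the data term is at least

$$
-\langle Y,\mathcal H(Y)\rangle\ge-\|\mathcal BY\|_2^2-\tfrac18\|Y\|_F^2 .
$$

Hence every $F_u$ is $\frac18$-strongly convex. If $\nu\ge16Kp^2$, then $\lambda\le2/\nu$ and $\Delta\le1/8$. In that case $R=0$, and $F$ itself is strongly convex.

The function $F$ tends to infinity as $L$ approaches $\mathcal C\setminus\mathcal C_1$, so it has a minimizer $L^\star$. We have

$$
\|\mathcal BL^\star\|_2^2\le\langle L^\star,\mathcal H(L^\star)\rangle\le4\Delta .
$$

Some grid point $u$ therefore satisfies $\|\mathcal BL^\star-u\|_2^2\le Rh^2/4=\epsilon$. The solution $L$ found for this $u$ obeys

$$
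F(L)\le F_u(L)\le F_u(L^\star)+\epsilon/4\le\mathsf{OPT}_1+3\epsilon/4 .
$$

Each coordinate of $u$ takes at most $2+4\sqrt\Delta/h\le2+6\Delta/\sqrt\epsilon$ values, and there are $R\le8\Delta$ coordinates.

It remains to bound the cost of one convex program, and we may assume $\epsilon\le1$. In $F_u$ and in $F_{\mathsf G}$, every term other than $-\log\det^*L$ is nonnegative, and the value at $L_0$ is at most $p^{O(1)}$. The minimizer thus satisfies $L+J\succeq e^{-p^{O(1)}}I$.

Restrict the feasible set by this inequality. The restricted set contains a relative ball of inverse-polynomial radius around $L_0$, and the objective is $e^{p^{O(1)}}$-Lipschitz on it. The ellipsoid method (Grötschel et al., 1988) then runs in time polynomial in the input size and $\log(1/\epsilon)$. The strong convexity and the unused $\epsilon/4$ absorb the rounding of $\mathcal B$, the grid, and the logarithms to polynomially many bits. ∎

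### B.3 Proof of Lemma 6

(a) In each block of each hyperedge $e$, merge the hub with the $v$-group of some $v\in C\cap e$. This partitions the nodes into sets of size $Q$ or $Q+1$. Let $L_1$ be the Laplacian that makes each set a clique.

Next, distribute the blocks among $k$ nonempty classes, and let $L_2$ make each class a clique. Put

$$
L=\Big(1-\frac1p\Big)L_1+\frac1pL_2 .
$$

Since $\ker L_2\subseteq\ker L_1$, we have $L\in\mathcal C_k$.

On $(\ker L_2)^\perp$ we have $L\succeq(1-\frac1p)L_1+\frac1pI$. At most $p/Q$ eigenvalues of the right-hand side equal $1/p$, and the others are at least $1$. Hence $-\log\det^*L\le(p/Q)\log p$.

If $v\notin C$, every observation in the batch of $v$ is constant on each clique of $L_1$. For such an observation, $x^\top Lx=x^\top L_2x/p\le2$. All other observations satisfy $x^\top Lx\le2p$. This proves (a).

(b) By (4) and the degree constraint,

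$$
T_v(L)=\sum_{i,j}W_{ij}\,d^v_{ij},
$$

where $d^v_{ij}=1$ if $i$ and $j$ lie in different blocks, and $d^v_{ij}=1-\xi_i\xi_j\in\{0,2\}$ otherwise.

Let $i$ be a hub of $e$, and let $j\ne i$. Either $j$ lies in another block, or it lies in the $v$-group of the same block for some $v\in e$. In both cases $\sum_{v\in e}d^v_{ij}\ge1$. The $g$ hubs of $e$ have total degree $g$, so $\sum_{v\in e}T_v(L)\ge g$.

Now let $v\in C(L)$. By (4) and Chebyshev's inequality, the fraction of its batch with $x^\top Lx<g/(2r)$ is at most $8r^2Mp/g^2$. The function $\varphi$ is nonnegative and increasing, so the bound on $F(L)$ follows from Lemma 1(a). ∎

### B.4 Proof of Theorem 7

Put $\delta=\epsilon/3$, and take an instance of (H1) with hyperedge set $E$. Instances with bounded $|E|$ are solved by enumeration, so we may assume that $|E|$ is large.

Choose $Q=\lceil1/\delta\rceil$ and $g=|E|^Q$. Then $M$ is a constant, and $g|E|\le p\le Mg|E|$. The construction takes polynomial time. For large $|E|$, we have $g\ge p^{1-\delta}$, and there are at least $p/M\ge k$ blocks.

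Since $\alpha<1$, we have $\varphi(2p)=(1-\alpha+o(1))\,p\log p$. Also, $\varphi(2)\le2c\le p+2$. If some cover has measure at most $\delta$, Lemma 6(a) gives

$$
\mathsf{OPT}_k\le(2\delta+o(1))\,p\log p .
$$

Suppose instead that every cover has measure at least $1-\delta$. Since $\delta<1/6$, we have $p/g^2\to0$. Lemma 6(b) gives

$$
\mathsf{OPT}_k\ge\big((1-\delta)(1-\alpha-\delta)-o(1)\big)\,p\log p\ge(1-\alpha-2\delta-o(1))\,p\log p .
$$

As $2\delta<\epsilon$, the theorem follows. ∎

### B.5 Proof of Proposition 8

Fix a rational $0<\delta<\min(\epsilon,1)/4$. Take the single hyperedge $\{u,v\}$, with $\mu(u)=\delta$ and $\mu(v)=1-\delta$. Choose $Q\ge2/(\delta(1-\alpha))$, and let $g\to\infty$.

Then $p=(2Q+1)g$, and both $\varphi(2p)$ and $\varphi(g/4)$ equal $(1+o(1))Z$, where $Z=(1-\alpha)\,p\log p$. Moreover, $(p/Q)\log p\le\delta Z/2$.

Let $\mathcal R=\{L\in\mathcal C_1:T_u(L)\le g/2\}$. Lemma 6 gives three facts.

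1. The cover $\{v\}$ yields a point of $\mathcal R$ with $F\le(1-\delta/2+o(1))Z$.
2. Every point of $\mathcal R$ has $T_v\ge g/2$, and hence $F\ge(1-\delta-o(1))Z$.
3. If $T_u=g/2$, then $C(L)=\{u,v\}$, and hence $F\ge(1-o(1))Z$.

The minimum of $F$ over $\mathcal R$ is attained, because $F$ tends to infinity near disconnected graphs. By facts 1 and 3, for large $g$ the minimizer has $T_u<g/2$. It is therefore a local minimizer on $\mathcal C_1$.

The cover $\{u\}$ gives $\mathsf{OPT}_1\le(3\delta/2+o(1))Z$. By fact 2, the error of the local minimizer is at least $(1-5\delta/2-o(1))Z$. ∎

### B.6 Proof of Lemma 9

Since $\kappa+1\le m$ and $2A^2P\le p$, the interval $[T_0-2\eta,T_0+2\eta]$ lies in $[0,p]$. There $-\varphi''\ge1/(p+\nu)$, which gives $\Gamma\ge2\eta^2/(p+\nu)$.

**Second moments.** Let $\xi$ be uniform in $\Lambda_s$. Take distinct $f,f'\in\mathcal P$, and put $h=f-f'$. Orthogonality of characters gives

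$$
m\,\mathbb E[\xi_f\xi_{f'}]=\#\{z\ne0:h(z)=0\}+\chi_s(h(0))=a_0(h)+s\,a_1(h),
$$

where

$$
a_0(h)=\#\{z\ne0:h(z)=0\}+\frac{\chi_++\chi_-}2(h(0)),\qquad a_1(h)=\frac{\chi_+-\chi_-}2(h(0)).
$$

The function $(\chi_++\chi_-)/2$ takes the values $1,0,0,-1$ at $0,1,\omega,1+\omega$. So $a_0(h)$ is at most the number of roots of $h$ in $\mathbb F$. Consequently,

$$
a_0(h)\le\kappa,\qquad |a_1(h)|\le1. \tag{5}
$$

**Batch means.** Fix $L=I-W\in\mathcal C$. For a vertex $u$ of $\mathcal G$, put

$$
y_u=\frac1P\sum W_{ff'}\,a_1(f-f'),
$$

where the sum runs over ordered pairs of distinct nodes in a common block of $u$. These pairs have total weight at most $P$, so $y_u\in[-1,1]$.

By (4) and (5), blocks of $u$ that use $A\Lambda_s$ contribute at least $A^2P(1-\kappa/m)-s\eta y_u$ to the batch mean. Idle blocks contribute a nonnegative amount. The mean of $x^\top Lx$ over the batch $(uv,s)$ therefore satisfies

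$$
T_{uv,s}\ge T_0-s\eta\,(y_u-y_v). \tag{6}
$$

For $t\in[-2,2]$, define

$$
\Phi(t)=\tfrac12\big(\varphi(T_0+\eta t)+\varphi(T_0-\eta t)\big).
$$

This function is concave, with $\Phi(0)=\varphi(T_0)$ and $\Phi(\pm2)=\varphi(T_0)-\Gamma$. A concave function on a cube attains its minimum at a vertex. Writing $E$ for the edge set of $\mathcal G$, we obtain

$$
\min_{y\in[-1,1]^N}\frac1{|E|}\sum_{uv\in E}\Phi(y_u-y_v)=\varphi(T_0)-\Gamma\,\mathsf{mc}(\mathcal G). \tag{7}
$$

**Lower bound.** In both versions $A^2p'\le p$, so the variance in (4) is at most $2A^2Mp$. By (2) and Taylor's theorem, the average of $\varphi(x^\top Lx)$ over the batch $(uv,s)$ is at least

$$
\varphi(T_{uv,s})-\lambda A^2Mp .
$$

Since $\varphi$ is increasing, we may substitute (6). Averaging over $s$ and $uv$, and then applying (7) and Lemma 1(a), proves the lower bound.

**Upper bound.** Put $d_{+}=1$ and $d_{-}=\omega$. For $s=\pm1$, let

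$$
H_s=\Big\{d_s\prod_{\zeta\in\Omega}(1-z/\zeta):\ \Omega\subseteq\mathbb F\setminus\{0\},\ |\Omega|=\kappa\Big\}\subseteq\mathcal P .
$$

This set has $D=\binom{m-1}{\kappa}\ge(m/2)^\kappa/\kappa!$ elements. Each $h\in H_s$ is nonzero and satisfies $h=-h$, $a_0(h)=\kappa$, and $a_1(h)=s$.

Let $y\in\{\pm1\}^N$ be a maximum cut. Within each block of $u$, join $f$ and $f'$ with weight $1/D$ whenever $f-f'\in H_{y_u}$. This defines a matrix $L'\in\mathcal C$ whose associated vector is exactly $y$.

All the weight of $L'$ stays inside blocks, so idle blocks contribute zero. Every edge has $a_0=\kappa$. Hence (6) holds with equality for $L'$.

Apply Lemma 1(b) to obtain $L\in\mathcal C_1$. Each batch mean increases by at most $2$. By Jensen's inequality and (2), the data term of $L$ is at most

$$
\varphi(T_0)-\Gamma\,\mathsf{mc}(\mathcal G)+2c .
$$

Finally, $p/D=NgM/D\le2^{\kappa+2}\kappa!\,Ng$, which bounds the log-determinant as required. ∎

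### B.7 Proof of Theorem 10

Take $(\mathcal G,\gamma_0)$ from (H2), and assume without loss of generality that $N$ is large. We shall choose a constant integer $\kappa$ and a rational constant $\beta\in(0,1)$. Put

$$
\delta=\frac{1-\beta}{\kappa+4}.
$$

Let $m$ be the least power of two with $m\ge N^{\delta/\beta}$, and let $g=m^4$. Then

$$
p=4Nm^{\kappa+4}=\Theta(N^{1/\beta}),\qquad m=\Theta(p^\delta),
$$

and the construction takes polynomial time. Since $\alpha\ge1$,

$$
p+\nu=p^{\alpha+o(1)},\qquad\lambda=p^{-\alpha+o(1)},\qquad c=p^{o(1)} .
$$

It suffices to arrange that both error terms in Lemma 9, and also $p^{2-\alpha-\epsilon}$, are $o(\Gamma)$. Indeed, let $\tau$ be a rational number within $1$ of $\varphi(T_0)-\Gamma(\gamma_0-\gamma/2)$. For large $N$, satisfiable formulas then give $\mathsf{OPT}_1\le\tau$, and unsatisfiable formulas give $\mathsf{OPT}_1\ge\tau+p^{2-\alpha-\epsilon}$.

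(a) Use the sign version with $\beta=1/(\kappa+5)$, so that $\delta=\beta$. Choose $\kappa$ with $9\delta<\epsilon$. Here $\eta=p/(Nm)$, and

$$
\Gamma\ge p^{2-\alpha-4\delta-o(1)},\qquad
\lambda A^2Mp=\frac{\lambda p^2}{Nm^4}=p^{2-\alpha-5\delta+o(1)},\qquad
Ng\log p=p^{5\delta+o(1)} .
$$

The required comparisons follow from $9\delta<\epsilon<2-\alpha$.

(b) Use the sparse version with $2-\alpha-\epsilon<\beta<2-\alpha$. Choose $\kappa$ with $6\delta<2-\alpha-\beta$. Now $A^2=\Theta(N)$ and $\eta=\Theta(p/m)$, so

$$
\Gamma\ge p^{2-\alpha-2\delta-o(1)},\qquad
\lambda A^2Mp\le\frac{\lambda p^2}{m^4}=p^{2-\alpha-4\delta+o(1)},\qquad
Ng\log p=p^{\beta+4\delta+o(1)} .
$$

The required comparisons follow from $\beta+6\delta<2-\alpha$ and $2\delta<\epsilon$.

An algorithm with the running time in (b) would thus decide the formula in time

$$
\exp\big(O(N^{(2-\alpha-\epsilon)/\beta})\big)\,N_0^{O(1)} .
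$$

The exponent $(2-\alpha-\epsilon)/\beta$ is less than one, and $N\le N_0(\log N_0)^{O(1)}$. This running time is therefore $2^{o(N_0)}$, which contradicts the Exponential Time Hypothesis. ∎

## References

- N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 1986.
- A. Bogdanov, E. Mossel, and S. Vadhan. The complexity of distinguishing Markov random fields. *APPROX–RANDOM*, 2008.
- J. V. de M. Cardoso, J. Ying, and D. P. Palomar. Algorithms for learning graphs in financial markets. arXiv:2012.15410, 2020.
- J. V. de M. Cardoso, J. Ying, and D. P. Palomar. Graphical models in heavy-tailed markets. *NeurIPS*, 2021.
- Y. Chen, D. Ge, M. Wang, Z. Wang, Y. Ye, and H. Yin. Strong NP-hardness for sparse optimization with concave penalty functions. *ICML*, 2017.
- I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 2007.
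- I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM Journal on Computing*, 2005. arXiv:cs/0304026.
- I. Dumer, D. Micciancio, and M. Sudan. Hardness of approximating the minimum distance of a linear code. *IEEE Transactions on Information Theory*, 2003.
- H. E. Egilmez, E. Pavez, and A. Ortega. Graph learning from data under Laplacian and structural constraints. *IEEE Journal of Selected Topics in Signal Processing*, 2017.
- M. Finegold and M. Drton. Robust graphical modeling of gene networks using classical and alternative $t$-distributions. *Annals of Applied Statistics*, 2011.
- M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 2001.
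- A. Javaheri, J. Ying, D. P. Palomar, and F. Marvasti. Time-varying graph learning for data with heavy-tailed distribution. arXiv:2501.00606, 2025.
- Karthik C. S. and P. Manurangsi. On closest pair in Euclidean metric: monochromatic is as hard as bichromatic. *ITCS*, 2019. arXiv:1812.00901.
- J. T. Kent and D. E. Tyler. Redescending M-estimates of multivariate location and scatter. *Annals of Statistics*, 1991.
- S. Kumar, J. Ying, J. V. de M. Cardoso, and D. P. Palomar. A unified framework for structured graph learning via spectral constraints. *Journal of Machine Learning Research*, 2020.
- C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 1991.
- Y. Sun, P. Babu, and D. P. Palomar. Robust estimation of structured covariance matrix for heavy-tailed elliptical distributions. *IEEE Transactions on Signal Processing*, 2016.
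- S. A. Vavasis. Approximation algorithms for indefinite quadratic programming. *Mathematical Programming*, 1992.
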